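\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\newcommand{\mA}{\mathcal{A}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mS}{\mathcal{S}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]

\begin{document}

\title{{\bf\Large A First-Error Proof of the Rejection Principle for Sequential Tests of Multiple Hypotheses}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a direct proof of Bartroff and Song's rejection principle, which states that two conditions on a sequential multiple testing procedure imply control of the familywise error rate (FWER). The induction over the stages of the procedure is replaced by one application of each condition to the first true hypothesis rejected. This device is classical and the original proof is already short, so the simplification is modest. We then use the argument to bound the time of the first error, and show that every procedure controlling the FWER can be described so that both conditions hold. Small examples show that no ingredient of the proof can be omitted.
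\end{abstract}

\section{Introduction and background}\label{sec:intro}

When several hypotheses are tested on accumulating data, as in a clinical trial with many endpoints, decisions are made at different times and each may change the rule for the next. This can make the familywise error rate (FWER) hard to compute. \citet[Theorem~2.1]{BS16} showed that it is at most $\alpha$ under two conditions, which they call a \emph{rejection principle for sequential tests}. The first says that extra rejections never make a hypothesis harder to reject, and that acceptances never make it easier. The second bounds the chance of an error in the single situation where exactly the false hypotheses have been rejected and nothing has been accepted. Here we prove their theorem, with its hypotheses and conclusion unchanged, from one observation: the procedure's first error would also have been an error in that situation.

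Earlier work is reviewed in the next paragraph. Section~\ref{sec:theorem} contains the theorem, its proof, and a comparison with the original proof, and it depends on nothing else in the paper. Section~\ref{sec:apps} treats the time of the first error and the necessity of the conditions. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:disc} discusses the extent of the simplification.

The fixed sample size principle is due to \citet[Theorem~1]{GS10}. They prove it by induction over the stages and remark that it can also be derived from the partitioning principle. \citet{BS16} carry the induction over to data streams, and theirs is the only proof of the sequential theorem known to us. The idea of examining the first erroneous rejection is not ours. It is the usual way to justify the procedure of \citet{Holm79} and the step-down tests of \citet{RW05}; see \citet[Section~9.1]{LR05}. The closest precedent for our proof is that of \citet{BL10}, who argue in this way for one particular sequential procedure, their multistage version of Holm's. \citet{GS22} explain the fixed sample size principle informally in similar terms. What we add is that the argument gives the general sequential theorem, with arbitrary acceptances, without further work. The converse in Section~\ref{sec:nec} is modeled on the completeness of closed testing \citep{SF88,GHS21}.

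\section{A direct proof of the rejection principle}\label{sec:theorem}

We use the framework of \citet{BS16}. There are $k$ data streams with joint distribution $P_\theta$, where $\theta=(\theta^{(1)},\ldots,\theta^{(k)})$, and the dependence within and between streams is arbitrary. The hypotheses are $\mH=\{H^{(1)},\ldots,H^{(k)}\}$, and $H^{(j)}$ is true when $\theta^{(j)}\in H^{(j)}$. Write $\mF=\mF(\theta)$ for the set of false hypotheses and $\mN\subseteq\{1,2,\ldots\}$ for the set of possible sample sizes, which may be infinite.

A procedure's rejections are described by its \emph{rejection function} $\rho$. For disjoint $\mR,\mA\subseteq\mH$ and $n\in\mN$, the random set
\[
\rho(\mR,\mA,n)\subseteq\mH\setminus(\mR\cup\mA)
\]
consists of the hypotheses to be rejected at sample size $n$ if those in $\mR$ have been rejected and those in $\mA$ accepted. It is determined by the data available at time $n$ and any auxiliary randomization. Starting from $\mR_0=\varnothing$ and $n_0=0$, stage $i+1$ of the procedure is
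\begin{equation}\label{run}
\begin{split}
n_{i+1}&=\inf\{n\in\mN:\ n\ge n_i,\ \rho(\mR_i,\mA_i,n)\ne\varnothing\},\\
\mR_{i+1}&=\mR_i\cup\rho(\mR_i,\mA_i,n_{i+1}),
\end{split}
\end{equation}
where $\inf\varnothing=\infty$ and $\rho(\mR,\mA,\infty)=\varnothing$. The accepted sets $\varnothing=\mA_0\subseteq\mA_1\subseteq\cdots$ may be chosen in any way that keeps $\mA_i\cap\mR_i=\varnothing$. A stage either rejects something new or has $n_{i+1}=\infty$, after which nothing is rejected. So $\mR_k$ is the final rejected set and $\mathrm{FWER}(\theta)=P_\theta(\mR_k\not\subseteq\mF)$.

\begin{theorem}[Bartroff and Song]\label{thm:main}
Fix $\theta$ and $\alpha\in(0,1)$, and suppose that
\begin{enumerate}
\item whenever $\mR\subseteq\mR'\subseteq\mH$, $\mA\subseteq\mH\setminus\mR$, and $n\in\mN$,
\begin{equation}\label{mono}
\rho(\mR,\mA,n)\subseteq\rho(\mR',\varnothing,n)\cup\mR'\qquad\text{$P_\theta$-almost surely;}
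\end{equation}
\item
\begin{equation}\label{single}
P_\theta\bigl(\rho(\mF,\varnothing,n)\subseteq\mF\text{ for all }n\in\mN\bigr)\ge1-\alpha.
\end{equation}
\end{enumerate}
Then $\mathrm{FWER}(\theta)\le\alpha$.
\end{theorem}

\begin{proof}
Discard the null set on which one of the countably many inclusions \eqref{mono} fails. If some true hypothesis is rejected, let $H$ be one rejected at the earliest stage, so that $H\in\rho(\mR,\mA,n)$ with $\mR\subseteq\mF$. Then \eqref{mono} with $\mR'=\mF$ gives $H\in\rho(\mF,\varnothing,n)\setminus\mF$. By \eqref{single}, such $H$ and $n$ exist with probability at most $\alpha$.
\end{proof}

For comparison, the original proof introduces the event $V$ in \eqref{single} and the events $W_i=\{\mR_i\subseteq\mF\}$, and shows $V\subseteq W_i$ for every $i$. It has a base case and an inductive step, the latter a chain of four set relations that uses the inductive hypothesis twice. The proof above has no auxiliary events and no chain, and it follows one hypothesis at one stage. That stage makes a rejection, so the case $n=\infty$ never arises. The null set in the first sentence must be discarded in either proof, because \eqref{mono} is applied at random arguments; the original leaves this tacit.

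\section{Consequences and a converse}\label{sec:apps}

\subsection{The time of the first error}

Let $\tau$ be the sample size at which a true hypothesis is first rejected, with $\tau=\infty$ if none is. Because the proof uses $\rho(\mF,\varnothing,n)$ only at $n=\tau$, it bounds the chance that the first error falls in any given set of interim analyses.

\begin{corollary}
If condition~1 of Theorem~\ref{thm:main} holds, then for every $\mM\subseteq\mN$,
\[
P_\theta(\tau\in\mM)\le P_\theta\bigl(\rho(\mF,\varnothing,n)\ne\varnothing\text{ for some }n\in\mM\bigr).
\]
\end{corollary}

\begin{proof}
The first three sentences of the proof of Theorem~\ref{thm:main} show that $\rho(\mF,\varnothing,\tau)\ne\varnothing$ almost surely on $\{\tau<\infty\}$.
\end{proof}

\subsection{Necessity of the conditions}\label{sec:nec}

\citet[Section~5]{BS16} ask whether their conditions are necessary for FWER control. For a prescribed rejection function they are not, as Section~\ref{sec:order} shows. They are necessary if one may choose among the rejection functions that describe the same decisions.

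\begin{proposition}\label{prop:nec}
Every procedure has a rejection function $\rho^*$ that produces the same rejections at the same sample sizes, satisfies \eqref{mono}, and satisfies \eqref{single} at exactly those $\theta$ for which $\mathrm{FWER}(\theta)\le\alpha$.
\end{proposition}

\begin{proof}
Let $\mS_n=\bigcup_{i:\,n_i\le n}\mR_i$ be the set that the procedure has rejected by time $n$, which is known at that time. Keep the procedure's sampling and acceptance decisions, and put
\[
\rho^*(\mR,\mA,n)=\mS_n\setminus(\mR\cup\mA).
\]
An accepted hypothesis belongs to no $\mS_n$. Hence \eqref{run}, run with $\rho^*$, waits for each increase of $\mS_n$ and then rejects exactly the new elements. Next,
\[
\rho^*(\mR,\mA,n)\subseteq\mS_n\cup\mR'=\rho^*(\mR',\varnothing,n)\cup\mR',
\]
which is \eqref{mono}. Finally, the event in \eqref{single} for $\rho^*$ is $\{\mS_n\subseteq\mF\text{ for all }n\in\mN\}=\{\mR_k\subseteq\mF\}$, whose probability is $1-\mathrm{FWER}(\theta)$.
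\end{proof}

Thus the principle excludes no valid procedure. The proposition does not help to verify a given one, since \eqref{single} for $\rho^*$ is FWER control itself.

\section{Examples}\label{sec:ex}

The proof of Theorem~\ref{thm:main} uses the two conditions and the choice of an earliest error. To see that each is needed, take $\mH=\{a,b\}$, $\mN=\{1\}$, all $\mA_i=\varnothing$, and $\rho(\mR,\mA,1)=r(\mR)\setminus\mA$, with $r$ as follows.

\subsection{The two conditions}

Let $a$ be false and $b$ true. If $r(\mR)=\mH\setminus\mR$, then \eqref{mono} holds and the FWER is $1$. If instead $r(\varnothing)=\{b\}$ and $r(\mR)=\varnothing$ for $\mR\ne\varnothing$, then \eqref{single} holds because $r(\{a\})=\varnothing$, and the FWER is again $1$.

\subsection{The order of the rejections}\label{sec:order}

Let $r(\mR)=\mH\setminus\mR$ for $\mR\ne\varnothing$, and let $r(\varnothing)$ equal $\{a\}$ on an event $E$ and $\varnothing$ off it. Then \eqref{mono} holds: its right side is $\mH$ if $\mR'\ne\varnothing$, and otherwise $\mR=\mR'=\varnothing$.

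Suppose both hypotheses are true and $P_\theta(E)=\alpha$. Then \eqref{single} holds and the FWER is exactly $\alpha$. On $E$ the procedure rejects $a$ and then $b$, but only $a$ lies in $\rho(\mF,\varnothing,1)$. So the earliest error cannot be replaced in the proof by an arbitrary one.

Now take $E=\varnothing$, so that the procedure never rejects anything. If both hypotheses are true, both conditions hold, and yet $a\in r(\{b\})$ and $b\in r(\{a\})$. Each error would justify the other, and this circle is excluded only because some rejection must come first. If instead $a$ is false and $b$ is true, then \eqref{single} fails although the FWER is $0$. So the change of rejection function in Proposition~\ref{prop:nec} cannot be avoided.

\section{Discussion}\label{sec:disc}

We have proved the rejection principle at full strength by using each of its conditions once. The proof is shorter than the inductive one and needs less notation, but it does not rest on a new idea. Choosing a first error is the least-counterexample form of induction, and both proofs turn on setting $\mR'=\mF$ in \eqref{mono}. We have not found a simpler proof by a different mechanism. The examples of Section~\ref{sec:ex} suggest that little is left to remove, although they do not prove that the argument is the shortest possible.

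\end{document}
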